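# Generative Adversarial Imitation Learning from Random Initialization: Mode Collapse and Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of generative adversarial imitation learning (GAIL) with neural networks confines the reward network to a ball around its random initialization. We ask whether the global optimum of the resulting game is the expert. For two-layer ReLU networks of width $m$ on an $n$-dimensional state space, the answer changes when the radius of the ball has order $m^{1/2-1/n}$ for $n\ge3$, or $\sqrt{\log m}$ for $n=2$. Above this threshold, the expert is the unique global optimum. Below it, every nearly optimal policy is nearly deterministic, whatever the expert and the reward regularizer. The two bounds match up to constant factors and hold at finite width for the nonlinear network. For $n\ge3$, the radii used in the existing analysis lie below the threshold.

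## 1 Introduction

Imitation learning seeks a policy that reproduces the behavior of an expert whose reward is not observed. Generative adversarial imitation learning (GAIL) (Ho and Ermon, 2016) poses this task as a game. One player picks the reward on which the learner trails the expert the most, and the other picks a policy that closes the gap. The worst gap over a reward class $\mathcal R$ is called the $\mathcal R$-distance (Chen et al., 2020). Zhang et al. (2020a) let $\mathcal R$ consist of the two-layer ReLU networks of width $m$ whose weights lie within distance $B$ of a random initialization. They show that $T$ alternating updates bring the $\mathcal R$-distance below $O(1/\sqrt T)$.

The expert attains $\mathcal R$-distance zero. However, zero need not be the minimum, because the class is centered at a random function. Zhang et al. (2020a) note that a mirrored initialization makes the distance nonnegative, and that their proof covers both initializations. This leaves a basic question open: *under the standard initialization, is the global optimum of GAIL the expert, and if not, what is it?*

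There are two obstacles. (i) The game is not concave in the reward parameter, so the equilibrium reward is a mixture of networks. The relevant radii can also be too large for the usual linearization bounds. (ii) An optimal policy can randomize wherever two action values tie. To exclude ties, one must show that no mixture can cancel the initial function on *any* set of appreciable measure, even though the mixture is chosen after the initialization. A lower bound on the $L^2$ error does not give this.

In this paper, we answer the question. With $n$ denoting the state dimension, the critical radius is
$$
B_m^\star=\Bigl(\sum_{j=1}^m j^{-2/n}\Bigr)^{1/2}\asymp
\begin{cases}1,&n=1,\\ \sqrt{\log m},&n=2,\\ m^{1/2-1/n},&n\ge3.\end{cases}
\tag{1.1}
$$
If $B\gg B_m^\star$, the expert is the unique global optimum. If $1\le B\ll B_m^\star$, all nearly optimal policies almost always follow a single deterministic policy. For a uniformly random expert, their total variation distance from the expert is then at least $1-1/|\mathcal A|-o(1)$, where $\mathcal A$ is the action space. This mode collapse is caused by the objective itself, and it occurs with unlimited data and exact optimization. At large width, alternating updates reach the collapsed solution even when they start at the uniform expert.

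**Related works.** Analyses of adversarial imitation learning mostly bound the imitation gap from above; see Zhou et al. (2026) for recent fast rates. Xu et al. (2026) identify the reward initialization as a bottleneck in such bounds. Syed and Schapire (2007) use an asymmetric reward class on purpose, so that the learner can outperform the expert. We study the asymmetry that the initialization creates.

Zhang et al. (2020b) show that the initial function biases regression in the kernel regime. The closest earlier work is Chen et al. (2024), who determine the smoothness of the infinite-width initial function. Their result implies that it lies outside the Hilbert space of the neural tangent kernel exactly when the input dimension is at least two, which anticipates our critical dimension. We go beyond it by finding the cost of cancelling the initialization at finite width, allowing nonlinear networks and their mixtures, and excluding cancellation even on small, adaptively chosen sets. Wojtowytsch and E (2020) earlier obtained approximation lower bounds by controlling a variation norm through the movement of the weights.

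Arora et al. (2017) show that a limited discriminator can be fooled by a generator of small support. Feinberg and Piunovskiy (2019) show that deterministic policies can match finitely many reward criteria in atomless models. These results show that collapsed solutions exist, whereas we show that there are no others. The mechanism is reminiscent of the purification of mixed equilibria by random payoffs (Harsanyi, 1973), except that here the adversary sees the perturbation and tries to undo it.

The orders in (1.1) are those of random optimal matching (Ajtai et al., 1984). Our recovery proof uses the smoothing and negative Sobolev norm method of Ambrosio et al. (2019), together with an inequality of Peyre (2018).

**Notations.** We write $\sigma(t)=\max\{t,0\}$. The symbol $|\cdot|$ denotes the Euclidean norm, Lebesgue measure, or cardinality, as appropriate. The probability measures on $X$ form the set $\mathcal P(X)$, and $\mathrm{TV}(\nu,\nu')=\sup_E|\nu(E)-\nu'(E)|$. Constants $c,C>0$ may depend on the sets and constants in Assumption 4.1, the discount factor, and the confidence parameter. They never depend on $m$, $B$ or $T$.

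## 2 Background

### 2.1 Reinforcement Learning

Consider a Markov decision process (MDP) with states $\mathcal S\subset\mathbb R^n$, finitely many actions $\mathcal A\subset\mathbb R^{d-n}$, transition kernel $P$, initial distribution $\rho$ and discount factor $\gamma\in(0,1)$. Write $x=(s,a)\in\mathcal X=\mathcal S\times\mathcal A$.

A policy $\pi$ has the visitation measure $\nu_\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}(s_t,a_t)$. Its state marginal satisfies
$$
d_\pi=(1-\gamma)\rho+\gamma\int P(\cdot\mid x)\,\mathrm d\nu_\pi(x).\tag{2.1}
$$
The visitation measures form a convex set, and each is attained by a stationary policy. For a reward $r$, let $J(\pi;r)=\mathbb E_{\nu_\pi}[r]$ and $Q_r^\pi(x)=(1-\gamma)\mathbb E_\pi[\sum_t\gamma^tr(x_t)\mid x_0=x]$. We measure how much a policy randomizes by
$$
\mathrm{Rand}(\pi)=\inf_{f:\mathcal S\to\mathcal A}\nu_\pi\bigl(a\ne f(s)\bigr).
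$$
This equals $0$ for a deterministic stationary policy and $1-1/|\mathcal A|$ for the uniform policy.

### 2.2 Generative Adversarial Imitation Learning

Let $\pi_{\rm E}$ be the expert and $\nu_{\rm E}$ its visitation measure. Given rewards $\mathcal R=\{r_\beta:\beta\in S_B\}$, a continuous regularizer $\psi$ and $\lambda\ge0$, GAIL minimizes
$$
\bar L(\pi)=\max_{\beta\in S_B}L(\pi,\beta),\qquad L(\pi,\beta)=J(\pi_{\rm E};r_\beta)-J(\pi;r_\beta)-\lambda\psi(\beta).
$$
For $\lambda=0$, this is the $\mathcal R$-distance $\mathbb D_{\mathcal R}(\pi_{\rm E},\pi)$. We call $\pi$ *$\varepsilon$-optimal* if $\bar L(\pi)\le\inf_{\pi'}\bar L(\pi')+\varepsilon$, where the infimum runs over all policies.

## 3 Algorithm

### 3.1 Parameterization with Neural Networks

We use the parameterization of Zhang et al. (2020a):
$$
u_W(x)=\frac1{\sqrt m}\sum_{l=1}^m b_l\,\sigma([W]_l^\top x),\qquad r_\beta=\frac{u_\beta}{1-\gamma},\qquad S_B=\{W:|W-W_0|\le B\}.
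$$
In the *standard initialization*, the weights $w_l=[W_0]_l\sim q=N(0,I_d/d)$ and the signs $b_l\sim\mathrm{Unif}\{-1,1\}$ are all independent. The signs stay fixed during training. In the *mirrored initialization*, the second half of the neurons repeats the first half with opposite signs. We use the standard initialization unless stated otherwise.

Write $u_0=u_{W_0}$ and $\vartheta(x;w)=\mathbf 1\{w^\top x>0\}\,x$. Let $\phi_W(x)=(m^{-1/2}b_l\vartheta(x;[W]_l))_{l\le m}$ be the feature vector. Two function classes appear throughout:
$$
\mathcal U_B=\Bigl\{\int u_W\,\mathrm dp(W):p\in\mathcal P(S_B)\Bigr\},\qquad
\mathcal F_B=\Bigl\{\int\vartheta(\cdot;w)^\top\alpha(w)\,\mathrm dq(w):\sup_w|\alpha(w)|\le B\Bigr\}.
$$

### 3.2 GAIL with Alternating Updates

To isolate the effect of the objective, we consider the population form of their algorithm, with an exact critic and $\lambda=0$. Start from the uniform policy $\pi_0$ and from $\beta_0=W_0$. With $\eta=T^{-1/2}$, set
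$$
\pi_{k+1}\propto\pi_k\exp\bigl(\eta Q^{\pi_k}_{r_{\beta_k}}\bigr),\qquad
\beta_{k+1}=\mathrm{Proj}_{S_B}(\beta_k+\eta G_k),\tag{3.1}
$$
where $G_k=(1-\gamma)^{-1}\int\phi_{\beta_k}\,\mathrm d(\nu_{\rm E}-\nu_{\pi_k})$. The output $\bar\pi$ is the uniform mixture of $\pi_0,\dots,\pi_{T-1}$.

## 4 Main Results

### 4.1 Assumptions

**Assumption 4.1.**

(a) The set $\mathcal S$ is compact, $0\notin\mathcal A$, and $|x|\le1$ on $\mathcal X$. Any two distinct points of $\mathcal X$ are linearly independent.

(b) The distributions $\rho$ and $P(\cdot\mid x)$ have Lebesgue densities bounded by $\kappa\ge1$. Moreover, for some function $\varphi$,
$$
P(s'\mid x)=\int\vartheta(x;w)^\top\varphi(s';w)\,\mathrm dq(w),\qquad \sup_w\int|\varphi(s';w)|\,\mathrm ds'\le B_P.
$$

Part (a) is the usual nondegeneracy condition for networks without biases. It holds, for example, when the actions are scaled one-hot vectors. The representation in (b) is that of Assumption 4.2(b) in Zhang et al. (2020a), with the norm placed inside the integral. It includes all kernels that are linear in $x$ with integrable coefficients, since $\int\vartheta(x;w)\,\mathrm dq(w)=x/2$. We impose no concentrability condition.

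### 4.2 Mode Collapse and Exact Recovery

Define the width-independent tolerance
$$
\varepsilon_c(B)=cB^{-3/(n-2)}\quad\text{for }n\ge3,\qquad \varepsilon_c(B)=\exp(-B^2/c)\quad\text{for }n=2.
$$

**Theorem 4.2 (Mode Collapse).** Let $n\ge2$ and $\delta\in(0,1)$. Under Assumption 4.1(a), there is $c>0$ such that, whenever $1\le B\le cB_m^\star$, the following holds with probability at least $1-\delta$. For every MDP satisfying Assumption 4.1(b), every expert and every regularizer, there is a map $a^*:\mathcal S\to\mathcal A$ such that all $\varepsilon_c(B)$-optimal policies $\pi$ satisfy
$$
\nu_\pi\bigl(a\ne a^*(s)\bigr)\le\delta,\qquad\text{and hence}\qquad \mathrm{TV}(\nu_\pi,\nu_{\rm E})\ge\mathrm{Rand}(\pi_{\rm E})-\delta.
$$

*Proof.* The proof is in §5.1. ∎

In particular, if $\mathrm{Rand}(\pi_{\rm E})>\delta$, then the expert is not optimal and $\inf_\pi\mathbb D_{\mathcal R}(\pi_{\rm E},\pi)<-\varepsilon_c(B)$. Zhang et al. (2020a) choose $m=\Omega(B^{10}T^6)$, so that $B=O(m^{1/10})$. This is $o(B_m^\star)$ for every $n\ge3$. The next theorem shows that the range of radii is sharp.

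**Theorem 4.3 (Exact Recovery).** Let $n\ge1$ and $\delta\in(0,1)$. Under Assumption 4.1(a), there is $C$ such that, whenever $m\ge C$ and $B\ge CB_m^\star$, the following holds with probability at least $1-\delta$. For every MDP, every expert and every policy $\pi$,
$$
\nu_\pi\ne\nu_{\rm E}\quad\Longrightarrow\quad\mathbb D_{\mathcal R}(\pi_{\rm E},\pi)>0.
$$
Under the mirrored initialization, the same conclusion holds for any fixed $B>0$, with probability tending to one as $m\to\infty$.

*Proof.* The proof is in §5.3. ∎

Thus the two initializations lead to different global optima. The order of the threshold depends only on the state dimension, and not on how the actions are embedded. Theorem 4.2 follows from a statement about networks alone.

**Theorem 4.4 (Uniform Action Gap).** Let $n\ge2$ and $\delta\in(0,1)$. Under Assumption 4.1(a), there is $c>0$ such that, whenever $1\le B\le cB_m^\star$, with probability at least $1-\delta$,
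$$
\sup_{g\in\mathcal U_B+\mathcal F_B}\Bigl|\bigl\{s\in\mathcal S:\min_{a\ne a'}|g(s,a)-g(s,a')|\le\varepsilon_c(B)\bigr\}\Bigr|\le\delta.
$$

*Proof.* The proof is in §5.2. ∎

### 4.3 Consequences for Training

**Corollary 4.5.** Let Assumption 4.1 hold.

(a) In the setting of Theorem 4.2, let $\varepsilon=\varepsilon_c(B)$, $T\ge CB^4\varepsilon^{-2}$ and $m\ge CB^{12}\varepsilon^{-6}$. With probability at least $1-2\delta$, the output of (3.1) satisfies $\mathrm{Rand}(\bar\pi)\le\delta$.

(b) On the event of Theorem 4.4, every policy $\pi_\theta\propto\exp(\tau u_\theta)$ with $\theta\in S_B$ and $\tau\ge0$ satisfies
$$
\mathrm{Rand}(\pi_\theta)\le\delta_\tau:=\kappa\delta+|\mathcal A|e^{-\tau\varepsilon_c(B)},\qquad
\Bigl\|\frac{\mathrm d\nu_{\rm E}}{\mathrm d\nu_{\pi_\theta}}\Bigr\|_{L^2(\nu_{\pi_\theta})}\ge\frac{\mathrm{Rand}(\pi_{\rm E})}{\sqrt{\delta_\tau}}.
$$

*Proof.* The proof is in §B.5. ∎

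For example, let the expert be uniform, so that (3.1) starts at the expert. Under the mirrored initialization, the iterates never move. Under the standard initialization, part (a) places the output at total variation distance at least $1-1/|\mathcal A|-\delta$ from the expert.

Part (b) concerns a coefficient that Zhang et al. (2020a) assume to be bounded by a constant. Their inverse temperature $\tau$ grows to $\sqrt T$. Take $n\ge3$, $m\ge T$, and radii polylogarithmic in $T$, as their parameter choice permits. Then the coefficient diverges in probability as $T\to\infty$ whenever $\mathrm{Rand}(\pi_{\rm E})>0$. In this regime, their assumption therefore excludes every fixed stochastic expert under the standard initialization.

Our results do not contradict upper bounds on the $\mathcal R$-distance, since a collapsed policy can match the expert on smooth rewards by switching actions rapidly across states. Theorem 4.3 concerns exact minimizers. We do not track how the constants depend on the dimension, and we do not claim that $\varepsilon_c(B)$ is the largest possible tolerance.

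## 5 Proof of Main Results

### 5.1 Proof of Theorem 4.2

By Lemma A.1, $\|u_0\|_\infty\le4/\delta$ with probability at least $1-\delta/2$, where $\|\cdot\|_\infty$ is the supremum over $\mathcal X$. Set
$$
B'=\Bigl(1+\frac{B_P(1+4/\delta)}{1-\gamma}\Bigr)B,\qquad\delta'=\frac{\delta}{2\kappa}.
$$
For small $c$, Theorem 4.4 applies with radius $B'$ and parameter $\delta'$. Let $\varepsilon'$ be the gap it provides. We work on the intersection of the two events, which depends only on the initialization.

For $p\in\mathcal P(S_B)$, let $L(\pi,p)=\int L(\pi,\beta)\,\mathrm dp(\beta)$. This function is affine in $\nu_\pi$. It is also affine and weakly continuous in $p$, which ranges over a compact convex set. The minimax theorem (Fan, 1953) therefore gives $p^*$ with $\inf_\pi L(\pi,p^*)=\inf_\pi\bar L(\pi)$.

Let $u^*=\int u_\beta\,\mathrm dp^*(\beta)$ and $r^*=u^*/(1-\gamma)$. If $\pi$ is $\varepsilon$-optimal, then $L(\pi,p^*)\le\bar L(\pi)\le\inf_{\pi'}L(\pi',p^*)+\varepsilon$. The expert term and the regularizer cancel, leaving
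$$
\sup_{\pi'}J(\pi';r^*)-J(\pi;r^*)\le\varepsilon.\tag{5.1}
$$

Let $Q^*$ and $V^*$ be the optimal value functions for $r^*$, and let $a^*$ be greedy for $Q^*$. We have $\|V^*\|_\infty\le(4/\delta+B)/(1-\gamma)$. The Bellman equation and Assumption 4.1(b) then give
$$
Q^*=u^*+\int\vartheta(\cdot;w)^\top\Bigl(\gamma\int\varphi(s';w)V^*(s')\,\mathrm ds'\Bigr)\mathrm dq(w)\in\mathcal U_{B'}+\mathcal F_{B'}.
$$
Hence, outside a set of states of measure at most $\delta'$, every action other than $a^*(s)$ satisfies $V^*(s)-Q^*(s,a)>\varepsilon'$.

On the other hand, (2.1) and (5.1) give
$$
\mathbb E_{\nu_\pi}\bigl[V^*(s)-Q^*(s,a)\bigr]=(1-\gamma)\bigl(\mathbb E_\rho V^*-J(\pi;r^*)\bigr)\le\varepsilon.
$$
By (2.1), the density of $d_\pi$ is at most $\kappa$. It follows that $\nu_\pi(a\ne a^*(s))\le\kappa\delta'+\varepsilon/\varepsilon'$. For small $c$, we have $\varepsilon_c(B)\le\delta\varepsilon'/2$ for all $B\ge1$, which proves the first claim. The second follows by comparing $\nu_\pi$ and $\nu_{\rm E}$ on the set $\{a\ne a^*(s)\}$. ∎

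### 5.2 Proof of Theorem 4.4

The initial function fluctuates by about $h^{3/2}$ at scale $h$. We find a scale at which the available perturbations cannot cancel these fluctuations.

**Reduction to divided differences.** By a union bound, it suffices to treat one pair $a\ne a'$. Choose $h_0\in(0,1]$ so that $(s,a)$ and $(s,a')$ are linearly independent for all $s$ in the closed $h_0$-neighborhood $U$ of $\mathcal S$. Let $\mu$ be the uniform distribution of $z=(s,t)\in U\times[0,1]^{n+2}$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$.

Take weights $c_j(t)\propto\prod_{i\ne j}(t_j-t_i)^{-1}$, normalized by $\sum_j|c_j(t)|=1$. These weights annihilate polynomials of degree at most $n$. For $h\le h_0$, define
$$
\Delta_hg(z)=h^{-3/2}\sum_{j=0}^{n+1}c_j(t)\bigl[g(s+ht_je_1,a)-g(s+ht_je_1,a')\bigr],
$$
where $e_1$ is the first coordinate vector. All states involved lie in $\Omega=\{s:|s|\le3\}$.

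Let $E=\{s\in\mathcal S:|g(s,a)-g(s,a')|\le\epsilon h^{3/2}\}$. If all $n+2$ nodes lie in $E$, then $|\Delta_hg|\le\epsilon$. Given $s$, the nodes are independent, and each lies in $E$ with a probability whose average over $s\in U$ is $|E|/|U|$. Jensen's inequality gives
$$
(|E|/|U|)^{n+2}\le\mu(|\Delta_hg|\le\epsilon).\tag{5.2}
$$
Fix $\zeta\in(0,1)$. We show that, with probability at least $1-4\zeta$, every $g\in\mathcal U_B+\mathcal F_B$ has a scale $h$ at which the right-hand side is at most $6\zeta$ and $\epsilon h^{3/2}\ge\varepsilon_c(B)$. Taking $\zeta$ small then proves the theorem.

**Fluctuations of the initialization.** Write $w_l=R_l\omega_l$ with $R_l=|w_l|$. The radii are independent of the $\sigma$-field $\mathcal G$ generated by $(b_l,\omega_l)_{l\le m}$. By homogeneity,
$$
\Delta_hu_0=\sum_lR_ly_l,\qquad y_l=m^{-1/2}b_l\,\Delta_h\sigma(\omega_l^\top\cdot).
$$
Let $v_h(z)=(\sum_ly_l(z)^2)^{1/2}$, and let $A=\sum_ly_l\otimes y_l$, an operator on $L^2(\mu)$. The following lemmas are proved in §§B.1–B.3.

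**Lemma 5.1 (Roughness).** There is $v_0\in(0,h_0]$, depending on $\zeta$, such that $\mathbb E\,\mu(v_h<2v_0)\le\zeta^2$ whenever $h\le v_0$ and $mh\ge1/v_0$.

**Lemma 5.2 (Weak Correlation).** For $h\le h_0$, we have $\mathbb E\|\Delta_hu_0\|^2\le C$ and $\mathbb E\|A\|_{\rm HS}^2\le C(h^n+1/m)$, where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

**Lemma 5.3 (Entropy).** There is a nonrandom class $\mathcal K$ such that $\mathcal U_B+\mathcal F_B\subset u_0+B\mathcal K$. For every $\iota>0$, the set $\Delta_h(B\mathcal K)$ has an $\iota$-net in $L^2(\mu)$ of log-cardinality at most $C(Bh^{-3/2}/\iota)^{2n/(n+1)}$.

The radii are log-concave, and so is each of their linear combinations. A log-concave density on the line is bounded by the reciprocal of its standard deviation (Lovász and Vempala, 2007, Lemma 5.5). We can therefore fix $\epsilon\in(0,1)$, depending only on $\zeta$, $v_0$ and $d$, such that
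$$
\mathbb P\Bigl(\Bigl|\sum_lR_l\alpha_l-t\Bigr|\le2\epsilon\Bigr)\le\zeta^2\quad\text{for all }t\in\mathbb R\text{ and }\alpha\in\mathbb R^m\text{ with }|\alpha|\ge v_0.\tag{5.3}
$$

**The case $n\ge3$.** Suppose that $h\le v_0$ and $N:=h^{-n}\le m$, which also gives $mh\ge1/v_0$. By Lemmas 5.1 and 5.2, there is a constant $M\ge1$ such that the event
$$
\mathcal E=\bigl\{\mu(v_h<2v_0)\le\zeta,\ \ \|A\|_{\rm HS}^2\le M/N\bigr\}\in\mathcal G
$$
has probability at least $1-2\zeta$, and such that $\|\Delta_hu_0\|^2\le M$ with probability at least $1-\zeta$.

Condition on $\mathcal G$ and assume $\mathcal E$. For $\Lambda\ge M/(\zeta v_0^2)$, let $\Pi$ project onto the eigenspaces of $A$ with eigenvalues above $\Lambda/N$. Then
$$
\operatorname{rank}\Pi\le MN/\Lambda^2,\qquad\sum_l\|\Pi y_l\|^2=\operatorname{tr}(\Pi A)\le M/\Lambda\le\zeta v_0^2.
$$
Put $y_l^\perp=(I-\Pi)y_l$ and $Y=\sum_lR_ly_l^\perp$. By Markov's inequality and the triangle inequality, $\sum_ly_l^\perp(z)^2\ge v_0^2$ outside a set of $\mu$-measure at most $2\zeta$.

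Define
$$
\Psi(F)=\int\min\{1,\sigma(2-|F|/\epsilon)\}\,\mathrm d\mu.
$$
This functional is $\epsilon^{-1}$-Lipschitz on $L^2(\mu)$, and it lies between $\mu(|F|\le\epsilon)$ and $\mu(|F|\le2\epsilon)$. By (5.3), $\mathbb E[\Psi(Y+F)\mid\mathcal G]\le3\zeta$ for every $\mathcal G$-measurable $F$.

The linear map $(R_l)_l\mapsto Y$ has norm at most $\sqrt{\Lambda/N}$, and $(R_l)_l$ has the law of a $1$-Lipschitz image of a standard Gaussian vector. With $\iota=\zeta\epsilon$, Gaussian concentration gives
$$
\mathbb P\bigl(\Psi(Y+F)>4\zeta\mid\mathcal G\bigr)\le\exp\bigl(-\iota^2N/(2\Lambda)\bigr).\tag{5.4}
$$

Take an $\iota$-net of the ball of radius $\sqrt M$ in the range of $\Pi$, and the $\iota$-net of Lemma 5.3. Their sumset $\mathcal N$ is $\mathcal G$-measurable, and
$$
\frac{\log|\mathcal N|}{N}\le\frac M{\Lambda^2}\log\frac{3\sqrt M}{\iota}+C\Bigl(\frac{Bh^{(n-2)/2}}{\iota}\Bigr)^{2n/(n+1)}.\tag{5.5}
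$$
First choose $\Lambda$ so large that the first term is at most $\iota^2/(8\Lambda)$. Then define $h$ by $Bh^{(n-2)/2}=c_1$, with $c_1$ so small that the second term is also at most $\iota^2/(8\Lambda)$. Since $B\ge1$, decreasing $c_1$ further ensures that $h\le v_0$ and $\exp(-\iota^2N/(4\Lambda))\le\zeta$. The remaining requirement $N\le m$ reads
$$
B\le c_1m^{1/2-1/n},
$$
which follows from $B\le cB_m^\star$ for small $c$.

By (5.4), (5.5) and a union bound, with probability at least $1-4\zeta$ we have both $\|\Delta_hu_0\|^2\le M$ and $\Psi(Y+F)\le4\zeta$ for all $F\in\mathcal N$. For any $g\in\mathcal U_B+\mathcal F_B$, the function
$$
\Delta_hg-Y=\Pi\Delta_hu_0+\Delta_h(g-u_0)
$$
is then within $2\iota$ of $\mathcal N$. Hence $\mu(|\Delta_hg|\le\epsilon)\le\Psi(\Delta_hg)\le6\zeta$. The resulting gap is $\epsilon h^{3/2}=\epsilon(c_1/B)^{3/(n-2)}$, as required.

**The case $n=2$.** Here the last term of (5.5) does not decay with $h$, so we use many scales at once. The next lemma is proved in §B.4.

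**Lemma 5.4 (Energy across Scales).** Let $n=2$, and let $K$ be an integer with $2^{-K}\le h_0$, $2^{36K}\le m$ and $1\le B^2\le K$. For $\mathcal H=\{2^{-j}:K<j\le2K\}$,
$$
\mathbb E\sup_{g\in\mathcal U_B+\mathcal F_B}\ \sum_{h\in\mathcal H}\|\Delta_h(g-u_0)\|^2\le CB^2.
$$

Take $K=\lceil B^2/c_1\rceil$. If $c_1$ and then $c$ are small enough, Lemma 5.4 applies, and Lemma 5.1 applies to every $h\in\mathcal H$. By (5.3), $\mathbb E\,\mu(|\Delta_hu_0|\le2\epsilon)\le2\zeta^2$ for these $h$. For small $c_1$, Markov's inequality shows that, with probability at least $1-3\zeta$,
$$
\frac1K\sum_{h\in\mathcal H}\mu(|\Delta_hu_0|\le2\epsilon)\le\zeta,\qquad
\sup_g\frac1K\sum_{h\in\mathcal H}\|\Delta_h(g-u_0)\|^2\le\zeta\epsilon^2.
$$
If $|\Delta_hg|\le\epsilon$, then either $|\Delta_hu_0|\le2\epsilon$ or $|\Delta_h(g-u_0)|>\epsilon$. Thus every $g$ has a scale $h\in\mathcal H$ with $\mu(|\Delta_hg|\le\epsilon)\le2\zeta$. The resulting gap is at least $\epsilon8^{-K}$, which exceeds $\exp(-B^2/c)$ for small $c$. ∎

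### 5.3 Proof of Theorem 4.3

The main step is the following proposition, which is proved in §C.

**Proposition 5.5 (Exact Cancellation).** For every $\delta\in(0,1)$ there is $C$ such that, for $m\ge C$, with probability at least $1-\delta$ the class $\mathcal U_{CB_m^\star}$ contains a function that vanishes on $\mathcal X$.

Set aside the first $m_0=\lceil\log_2(8/\delta)\rceil$ neurons. With probability at least $1-\delta/2$, both signs occur among them and $\sum_{l\le m_0}|w_l|^2\le4m_0/\delta$. Apply Proposition 5.5, with parameter $\delta/2$, to the other neurons. Move one of the first $m_0$ neurons to an arbitrary unit vector $w$, and move the rest of them to zero. This adds a constant to the radius. Therefore, for $B\ge CB_m^\star$, the class $\mathcal U_B$ contains both functions $\pm m^{-1/2}\sigma(w^\top\cdot)$ on $\mathcal X$, for every unit vector $w$.

Suppose that $\mathbb D_{\mathcal R}(\pi_{\rm E},\pi)\le0$, and let $\nu=\nu_{\rm E}-\nu_\pi$. Then $\int u\,\mathrm d\nu\le0$ for all $u\in\mathcal U_B$. Hence $\int\sigma(w^\top x)\,\mathrm d\nu=0$, and so $\int|w^\top x|\,\mathrm d\nu=0$, for all $w$.

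An even signed measure on the sphere is determined by its integrals against the functions $|w^\top\cdot|$ (Schneider, 2014, §3.5). The image of $|x|\,\mathrm d\nu(x)$ in projective space is therefore zero. By Assumption 4.1(a), $\mathcal X$ maps injectively into projective space, so $\nu=0$.

Under the mirrored initialization, $u_0=0$. With probability tending to one, some mirrored pair has $|w_l|\le B/4$. Moving one member of the pair to zero and the other to $w$, where $|w|\le B/4$, produces $\pm m^{-1/2}\sigma(w^\top\cdot)$ within $S_B$. The same argument then applies. ∎

## A Neural Networks

**Lemma A.1 (Boundedness and Linearization).** We have $\mathbb E\|u_0\|_\infty\le2$, and $\|u_W-u_0\|_\infty\le B$ for $W\in S_B$. For $B\ge1$, the function
$$
\bar e(x)=\sup_{W,W'\in S_B}\bigl|u_{W'}(x)-u_W(x)-(W'-W)^\top\phi_W(x)\bigr|
$$
satisfies $\mathbb E\,\bar e(x)^2\le C|x|^2B^4m^{-1/3}$.

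*Proof.* Rademacher contraction gives $\mathbb E\|u_0\|_\infty\le2\mathbb E|m^{-1/2}\sum_lb_lw_l|\le2$. The second claim follows from the Cauchy–Schwarz inequality.

For the third, put $D_l=|[W]_l-w_l|+|[W']_l-w_l|$, so that $\sum_lD_l^2\le4B^2$. Neuron $l$ contributes at most $m^{-1/2}|x|D_l$ to the error, and it contributes only if $|w_l^\top x|\le D_l|x|$. Splitting according to whether $D_l>t$ gives
$$
\bar e(x)\le m^{-1/2}|x|\bigl(4B^2/t+2B\sqrt{N_t}\bigr),\qquad N_t=\bigl|\{l:|w_l^\top x|\le t|x|\}\bigr|.
$$
Since $\mathbb EN_t\le Cmt$ for $x\neq 0$, the choice $t=m^{-1/3}$ proves the claim. ∎

**Lemma A.2 (Smoothing).** Fix $a\in\mathcal A$ and $\varrho\in C_c^\infty(\mathbb R^n)$. For $\alpha\in L^2(q)$, let
$$
F_\alpha(s)=\int\alpha(w)\mathbf 1\{w^\top(s,a)>0\}\,\mathrm dq(w),\qquad G_\alpha(s)=\int\alpha(w)\,\sigma\Bigl(\frac{w^\top(s,a)}{|w|}\Bigr)\mathrm dq(w).
$$
Then the Sobolev norms satisfy $\|\varrho F_\alpha\|_{H^{(n+1)/2}}+\|\varrho G_\alpha\|_{H^{(n+3)/2}}\le C_\varrho\|\alpha\|_{L^2(q)}$.

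*Proof.* The indicator depends only on the direction of the projection of $w$ onto $\mathbb R^n\times\mathbb Ra$. This direction is uniform on an $n$-sphere, and conditioning $\alpha$ on it does not increase the $L^2$ norm. Thus $F_\alpha$ is the hemispherical transform of an $L^2$ function, evaluated at $(s,a)/|(s,a)|$.

That transform multiplies spherical harmonics of degree $j\ge1$ by $O(j^{-(n+1)/2})$ (Bach, 2017, Appendix D). Since $s\mapsto(s,a)/|(s,a)|$ is a smooth chart, the first bound follows. The second follows because $|G_\alpha(s)|\le|(s,a)|\,\|\alpha\|_{L^2(q)}$ and $\partial_iG_\alpha=F_{\alpha w_i/|w|}$, where $w_i$ here denotes the $i$-th coordinate. ∎

Take $\varrho=1$ on $\Omega$. Taylor's formula gives $|\sum_jc_j(t)e^{\mathrm iht_j\xi_1}|\le\min\{1,|h\xi|^{n+1}\}$. By Plancherel's theorem,
$$
\|\Delta_hg\|^2\le Ch^{-3}\sum_{a\in\mathcal A}\int\min\{1,|h\xi|^{2n+2}\}\,\bigl|\widehat{\varrho g(\cdot,a)}(\xi)\bigr|^2\,\mathrm d\xi.\tag{A.1}
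$$

## B Proofs of Auxiliary Results

### B.1 Proof of Lemma 5.1

Let $\ell=\zeta^2/(2(n+2)^2)$. Outside a set of $\mu$-measure at most $\zeta^2/2$, the nodes $t_j$ are $\ell$-separated. Fix such a point $z=(s,t)$.

The function $\Phi(y)=\sum_jc_j\sigma(t_j-y)$ is $1$-Lipschitz and vanishes outside $[0,1]$. Its second difference at $t_j$ with step $\ell$ equals $c_j\ell$, and some $|c_j|$ is at least $1/(n+2)$. Hence $|\Phi|\ge\ell':=\ell/(8(n+2))$ on an interval $I\subset[0,1]$ of length $2\ell'$.

For $w\sim q$, put $X=w^\top(s,a)$, $X'=w^\top(s,a')$ and $Z=w^\top(e_1,0)$. The Gaussian pairs $(X,Z)$ and $(X,X')$ are nondegenerate, uniformly over $s\in U$. The event
$$
\{Z\in[1,2],\ -X/(hZ)\in I\}
$$
therefore has probability at least $c\ell'h$. On this event, $|X|\le2h$, and the projection of $w$ onto the span of $(s,a)$ and $(e_1,0)$ is bounded by a constant. The orthogonal component is independent and has norm at most $2$ with probability at least $3/4$. Also, $\mathbb P(|X|\le2h,\ |X'|\le2h)\le Ch^2$.

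For small $h$, we may thus add the conditions $|w|\le C$ and $|X'|>2h$ while keeping probability at least $c\ell'h$. On the resulting event, $\sigma(X'+htZ)$ is affine in $t\in[0,1]$, so its divided difference vanishes. Meanwhile,
$$
\Bigl|\sum_jc_j\sigma(X+ht_jZ)\Bigr|=hZ\,\bigl|\Phi(-X/(hZ))\bigr|\ge\ell'h.
$$
Hence there is $c_2>0$ such that each neuron independently satisfies $y_l(z)^2\ge c_2/(mh)$ with probability at least $c_2h$. By Chebyshev's inequality, at least $c_2mh/2$ neurons do so, except with probability $4/(c_2mh)$. In that case $v_h(z)^2\ge c_2^2/2$. Taking $v_0$ small and integrating over $z$ proves the lemma. ∎

### B.2 Proof of Lemma 5.2

For a unit vector $\omega$, we have $|\Delta_h\sigma(\omega^\top\cdot)|\le2h^{-1/2}$, because $\sum_jc_j=0$. This function vanishes unless a kink crosses one of the two segments that carry the nodes. Given the other coordinates of $s$, such a crossing confines $s_1$ to a set of length at most $2h$. Thus $\|y_l\|^2\le C/m$. Independence of the signs gives $\mathbb E\|\Delta_hu_0\|^2\le C$.

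Next, $\mathbb EA=\mathsf T\mathsf T^*$, where
$$
\mathsf T\alpha=\Delta_h\int\alpha(w)\,\sigma(w^\top\cdot/|w|)\,\mathrm dq(w),\qquad\alpha\in L^2(q).
$$
Since $\min\{1,|h\xi|^{2n+2}\}\le|h\xi|^{n+3}$, Lemma A.2 and (A.1) give $\|\mathbb EA\|_{\rm op}\le Ch^n$. Therefore
$$
\mathbb E\|A\|_{\rm HS}^2\le\|\mathbb EA\|_{\rm HS}^2+m\,\mathbb E\|y_1\|^4\le\|\mathbb EA\|_{\rm op}\operatorname{tr}(\mathbb EA)+C/m\le C(h^n+1/m).\qquad∎
$$

### B.3 Proof of Lemma 5.3

Let $\mathcal C$ be the closed symmetric convex hull in $L^2(\Omega)$ of the indicators of affine half-spaces. Its metric entropy at scale $\iota$ is at most $C\iota^{-2n/(n+1)}$; see van der Vaart and Wellner (1996, Theorem 2.6.9) and Siegel and Xu (2024). Let $\mathcal K$ consist of the functions
$$
g(s,a)=\sum_{i=1}^dx_iF_{i,a}(s),\qquad F_{i,a}\in2\mathcal C,\quad x=(s,a).
$$
For $W\in S_B$ and $V=W-W_0$, we have the exact identity
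$$
u_W(x)-u_0(x)=\frac1{\sqrt m}\sum_lb_l\int_0^1[V]_l^\top x\;\mathbf 1\{(w_l+t[V]_l)^\top x>0\}\,\mathrm dt.
$$
Since $m^{-1/2}\sum_l|[V]_l|\le B$, this function lies in $(B/2)\mathcal K$. So do all mixtures of such functions, and all members of $\mathcal F_B$. This proves the inclusion. The entropy bound follows because $\|\Delta_hg\|\le Ch^{-3/2}\max_{i,a}\|F_{i,a}\|_{L^2(\Omega)}$. ∎

### B.4 Proof of Lemma 5.4

Let $\mathsf Dg=(\Delta_hg)_{h\in\mathcal H}\in L^2(\mu)^K$. Define
$$
\mathsf T_\infty\alpha=\mathsf D\int\vartheta(\cdot;w)^\top\alpha(w)\,\mathrm dq(w),\qquad\mathsf T_mV=\mathsf D(V^\top\phi_{W_0}),
$$
for $\alpha\in L^2(q;\mathbb R^d)$ and $V\in\mathbb R^{md}$. Summing over dyadic scales gives $\sum_hh^{-3}\min\{1,|h\xi|^6\}\le C|\xi|^3$. Hence (A.1) and Lemma A.2, applied with the cutoffs $x_i\varrho$, give $\|\mathsf T_\infty\|_{\rm op}\le C$.

The operator $\mathsf T_m\mathsf T_m^*$ is the average of the independent operators $\sum_{i\le d}\mathsf D\vartheta_i(\cdot;w_l)\otimes\mathsf D\vartheta_i(\cdot;w_l)$. Each has mean $\mathsf T_\infty\mathsf T_\infty^*$ and Hilbert–Schmidt norm at most $C\sum_hh^{-3}\le C2^{6K}$. Thus
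$$
\mathbb E\|\mathsf T_m\|_{\rm op}^2\le C+C2^{6K}m^{-1/2}\le C.
$$

Every $g\in\mathcal U_B+\mathcal F_B$ can be written as $g=u_0+V^\top\phi_{W_0}+f+e$, with $|V|\le B$, $f\in\mathcal F_B$ and $|e|\le\bar e$. By Lemma A.1,
$$
\mathbb E\sup_g\|\mathsf D(g-u_0)\|^2\le CB^2+C2^{6K}B^4m^{-1/3}\le CB^2(1+K2^{-6K})\le CB^2.\qquad∎
$$

### B.5 Proof of Corollary 4.5

(a) We follow the regret decomposition of Zhang et al. (2020a), with an arbitrary stationary policy $\pi$ as the comparator. The action values in (3.1) are bounded by $M=(\|u_0\|_\infty+B)/(1-\gamma)$. At each state, exponential weights has regret at most $\sqrt T(\log|\mathcal A|+M^2/2)$. The performance difference identity (Kakade and Langford, 2002) reads
$$
J(\pi;r)-J(\pi_k;r)=(1-\gamma)^{-1}\,\mathbb E_{d_\pi}\bigl\langle Q_r^{\pi_k}(s,\cdot),\pi(\cdot\mid s)-\pi_k(\cdot\mid s)\bigr\rangle.
$$
Together these give $T^{-1}\sum_kL(\pi_k,\beta_k)\le\bar L(\pi)+CM^2/\sqrt T$.

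Since $|G_k|\le2/(1-\gamma)$, projected gradient ascent gives $\sum_kG_k^\top(\beta-\beta_k)\le CB^2\sqrt T$ for all $\beta\in S_B$. Because the visitation densities are bounded,
$$
L(\pi_k,\beta)-L(\pi_k,\beta_k)\le G_k^\top(\beta-\beta_k)+C\bar E,\qquad\bar E=\sum_a\int_{\mathcal S}\bar e(s,a)\,\mathrm ds.
$$
Averaging over $k$ and maximizing over $\beta$, we obtain
$$
\bar L(\bar\pi)\le\inf_\pi\bar L(\pi)+CM^2/\sqrt T+C\bar E.
$$
By Lemma A.1, with probability at least $1-\delta$ we have $M\le CB$ and $\bar E\le CB^2m^{-1/6}$. Thus $\bar\pi$ is $\varepsilon$-optimal, and Theorem 4.2 applies.

(b) Let $E$ be the set of pairs $(s,a)$ at which $a$ differs from a fixed greedy selection for $u_\theta$. Theorem 4.4 gives $\nu_{\pi_\theta}(E)\le\delta_\tau$, whereas $\nu_{\rm E}(E)\ge\mathrm{Rand}(\pi_{\rm E})$. The Cauchy–Schwarz inequality gives the bound on the density ratio. ∎

## C Cancellation of the Initialization

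We first record two lemmas. Let $\mathbb S$ be an $n$-dimensional unit sphere with its uniform probability measure. We identify measures on $\mathbb S$ with their densities, and write $\bar f=\int f$. In this appendix, $\|\cdot\|_2$ is the norm of $L^2(\mathbb S)$ and $\mathcal W_2$ is the quadratic Wasserstein distance.

**Lemma C.1 (Transport).** Fix $p_0,C_0,\delta>0$. Let $f\ge0$ be a random function on $\mathbb S$ such that
$$
\mathbb Ef\equiv p_0,\qquad\mathbb E\|f\|_2^2\le C_0,\qquad\operatorname{Var}\langle f,\chi\rangle\le C_0\|\chi\|_2^2/m\quad\text{for all }\chi\in L^2(\mathbb S).
$$
For large $m$, with probability at least $1-\delta$, we have $|\bar f-p_0|\le C/\sqrt m$ and $\mathcal W_2(f/\bar f,1)\le CB_m^\star/\sqrt m$.

*Proof.* The first claim is Chebyshev's inequality. Let $\chi_j$, $j\ge1$, be the nonconstant orthonormal eigenfunctions of the Laplacian, with nondecreasing eigenvalues $\lambda_j\ge cj^{2/n}$. Theorem 1 of Peyre (2018) gives
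$$
\mathcal W_2^2(f/\bar f,1)\le4\bar f^{-2}\sum_{j\ge1}\langle f,\chi_j\rangle^2/\lambda_j.
$$
The expectation of the sum is at most $(C_0/m)\sum_{j\le m}\lambda_j^{-1}+C_0/\lambda_m\le C(B_m^\star)^2/m$. Markov's inequality proves the second claim. ∎

The next lemma is a standard use of antithetic coupling. It converts a bound on the expected movement into the hard constraint defining $S_B$.

**Lemma C.2 (Coupling).** Random vectors $\xi_1,\dots,\xi_m$ with $|\xi_l|^2\le M$ can be coupled so that $\sum_l|\xi_l|^2\le\sum_l\mathbb E|\xi_l|^2+M$ almost surely.

*Proof.* Suppose that two real random variables each take values in an interval of length $M$. Realize one as a nondecreasing function, and the other as a nonincreasing function, of the same uniform variable. Their increments have opposite signs, so their sum also takes values in an interval of length $M$. Apply this inductively to the partial sums of the $|\xi_l|^2$, sampling the vectors from their conditional laws. The final interval contains the mean of the sum. ∎

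### C.1 Proof of Proposition 5.5

We move each $w_l$ to a random location $w_l'$, and write $\mathbb E'$ for the expectation over these moves given the initialization. By Lemma C.2, it suffices to arrange that
$$
\sum_lb_l\,\mathbb E'\sigma(w_l'^\top x)=0\ \text{ on }\mathcal X,\qquad\sum_l\mathbb E'|w_l'-w_l|^2\le C(B_m^\star)^2,\qquad|w_l'-w_l|\le6.\tag{C.1}
$$
We call the middle sum the cost. The construction uses a bounded number of events, and each can be given arbitrarily small constant failure probability by increasing $C$.

**Partition of the neurons.** Choose a unit vector $\hat a_i$ on each distinct line spanned by an action. Let $\mathcal V_i=\mathbb R^n\times\mathbb R\hat a_i$, and let $\Pi_i$ be the orthogonal projection onto it. The sets $\mathcal X\cap\mathcal V_i$ partition $\mathcal X$. By scaling a generic vector of $\mathcal V_i^\perp$, choose $z_i\in\mathcal V_i^\perp$ with $|z_i^\top x|\ge10$ on $\mathcal X\setminus\mathcal V_i$. If that set is empty, take $z_i=0$. Define
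$$
D_i=\{w:1\le|\Pi_iw|\le2,\ |w-\Pi_iw-z_i|\le1\}.
$$

Call $z\in\{0\}\times\mathbb R^{d-n}$ *regular* if $z^\top x\ne0$ on $\mathcal X$. Regular vectors induce finitely many sign patterns on $\mathcal X$. Let $\mathcal Z$ contain one vector for each pattern, scaled so that $|z^\top x|\ge10$ on $\mathcal X$. Let $E_z$ be the unit ball around $z\in\mathcal Z$.

For $w\in D_i$, we have $|w^\top x|\le2$ on $\mathcal X\cap\mathcal V_i$ and $|w^\top x|\ge7$ on the rest of $\mathcal X$. For $w\in E_z$, we have $|w^\top x|\ge9$ on $\mathcal X$, with the signs of $z$. All these sets are therefore disjoint, and each has positive $q$-measure. Let $F$ be the complement of their union.

We first smooth the neurons in $F$. The neurons in $D_i$ then cancel them on $\mathcal V_i$, and the neurons in the sets $E_z$ remove a finite-dimensional remainder.

**Smoothing the neurons in $F$.** For $w_l\in F$, let $w_l'=w_l+hZ$. Here $Z$ is uniform in the unit ball, $h=(\Lambda/m)^{1/n}\le1$, and $\Lambda\ge1$ is a constant chosen below. The cost is at most $mh^2\le\Lambda^{2/n}(B_m^\star)^2$.

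Fix $i$, and let $\mathbb S$ be the unit sphere of $\mathcal V_i$. With $Y=\Pi_i(w+hZ)$, define $k_w\ge0$ on $\mathbb S$ by
$$
\langle k_w,\chi\rangle=\mathbb E_Z\bigl[|Y|\,\chi(Y/|Y|)\bigr].
$$
The density of $Y$ is at most $Ch^{-n-1}$ and is supported in a ball of radius $h$. Integrating along rays gives $k_w\le C(1+|w|)^{n+1}h^{-n}$. Also, $\bar k_w\le1+|w|$. For $w\sim q$, rotation invariance and Jensen's inequality then give
$$
\mathbb Ek_w(\omega)^2=\mathbb E\|k_w\|_2^2\le Ch^{-n},\qquad\mathbb E\langle k_w,|\chi|\rangle^2\le\mathbb E|Y|^2\,\|\chi\|_2^2\le C\|\chi\|_2^2,\tag{C.2}
$$
with $C$ independent of $\Lambda$.

Let $\Xi=m^{-1}\sum_{l:w_l\in F}b_lk_{w_l}$. On $\mathcal V_i$, the neurons in $F$ contribute $m\int_{\mathbb S}\sigma(\omega^\top x)\,\Xi(\omega)\,\mathrm d\omega$ to the first sum in (C.1).

**Transporting the neurons in $D_i$.** Let $p_0=\frac12\mathbb E[|\Pi_iw|\mathbf 1\{w\in D_i\}]>0$. By (C.2), $\mathbb E\,\Xi(\omega)^2\le C/\Lambda$. By symmetry of the signs, the positive and negative parts $\Xi^+$ and $\Xi^-$ have the same mean. Choose $\Lambda$ so large that this mean is at most $p_0$ everywhere, for every $i$. The target densities
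$$
f_\pm=p_0+\Xi^\mp-\mathbb E\,\Xi^\mp
$$
are then nonnegative, have mean $p_0$, and satisfy $f_+-f_-=-\Xi$ and $\mathbb E\|f_\pm\|_2^2\le C$. Deleting neuron $l$ changes $\langle\Xi^\mp,\chi\rangle$ by at most $m^{-1}\langle k_{w_l},|\chi|\rangle$. The Efron–Stein inequality and (C.2) give $\operatorname{Var}\langle f_\pm,\chi\rangle\le C\|\chi\|_2^2/m$. Thus Lemma C.1 applies to $f_\pm$.

For $w_l\in D_i$, write $\Pi_iw_l=\varrho_l\omega_l$, now with $\omega_l\in\mathbb S$ and $\varrho_l\in[1,2]$. The source measures are
$$
\mu_\pm=\frac1m\sum_{l:\,w_l\in D_i,\ b_l=\pm1}\varrho_l\,\delta_{\omega_l}.
$$
Each has mean equal to $p_0$ times the uniform measure. Spread every atom uniformly over its spherical cap of radius $h$, and call the resulting densities $g_\pm$. They have mean $p_0$ and pointwise variance at most $C/(mh^n)$. Averaging over caps contracts $L^2(\mathbb S)$, so $\operatorname{Var}\langle g_\pm,\chi\rangle\le4\|\chi\|_2^2/m$. Thus Lemma C.1 also applies to $g_\pm$. On the resulting events, the ratios $\Gamma_\pm=\bar f_\pm/\bar g_\pm$ satisfy
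$$
|\Gamma_\pm-1|\le C/\sqrt m\le1,\qquad\mathcal W_2(\mu_\pm/\bar g_\pm,\,f_\pm/\bar f_\pm)\le h+CB_m^\star/\sqrt m\le CB_m^\star/\sqrt m.
$$

For a neuron in $D_i$ of sign $\pm$, draw $\omega_l'$ from the corresponding optimal coupling given $\omega_l$. Set $\Pi_iw_l'=\Gamma_\pm\varrho_l\omega_l'$, and leave its component in $\mathcal V_i^\perp$ unchanged. Under $\mathbb E'$, this turns $\mu_\pm$ into $f_\pm$. Since $f_+-f_-=-\Xi$, the contributions of $F$ and $D_i$ cancel on all of $\mathcal V_i$.

Each move has length at most $6$. For each sign, the cost is at most
$$
8m(\Gamma_\pm-1)^2+4m\,\bar g_\pm\,\mathcal W_2^2(\mu_\pm/\bar g_\pm,\,f_\pm/\bar f_\pm)\le C(B_m^\star)^2.
$$
Moreover, $|w_l'-z_i|\le5$, so $w_l'^\top x$ has the sign of $z_i^\top x$ on $\mathcal X\setminus\mathcal V_i$.

**Removing the remainder.** So far, the neurons in the sets $E_z$ have not moved. For each part $I$ of the partition, let
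$$
v_I=m^{-1/2}\sum_{l:w_l\in I}b_l\,\mathbb E'w_l'.
$$
The vectors $v_F$, $v_{E_z}$ and $v_{D_i}-\Pi_iv_{D_i}$ are unaffected by the moves, so their second moments are at most $1$. Comparing the cancellation at $x$ and $-x$ in $\mathcal V_i$ gives $\Pi_iv_{D_i}=-\Pi_iv_F$. We may therefore assume that all $|v_I|\le C$.

Use the identity $\sigma(t)=(t+|t|)/2$. On $\mathcal X\cap\mathcal V_i$, the even parts of the contributions of $F$ and $D_i$ cancel, and $z_i^\top x=0$. With $\operatorname{sgn}0=0$, the current mean network on $\mathcal X$ is therefore
$$
\bar u(x)=\frac12\sum_Iv_I^\top x+\frac12\sum_i\operatorname{sgn}(z_i^\top x)\,v_{D_i}^\top x+\frac12\sum_{z\in\mathcal Z}\operatorname{sgn}(z^\top x)\,v_{E_z}^\top x.
$$
For regular $z$, the functions $1$ and $\operatorname{sgn}(z^\top x)$ are the sum and the difference of $\mathbf 1\{z^\top x>0\}$ and $\mathbf 1\{-z^\top x>0\}$. The function $\operatorname{sgn}(z_i^\top x)$ is the average of the sign patterns of the two regular vectors $z_i\pm(0,\hat a_i)$. Hence
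$$
\bar u(x)=\sum_{z\in\mathcal Z}\mathbf 1\{z^\top x>0\}\,\tilde v_z^\top x\quad\text{on }\mathcal X,\qquad\text{with }|\tilde v_z|\le C.
$$

With high probability, each $E_z$ contains $N_z\ge cm$ neurons. Move each of them by $-b_l\sqrt m\,\tilde v_z/N_z$. For large $m$, these moves have length at most $1$, so they preserve the activation patterns on $\mathcal X$. They add exactly $-\bar u$ to the mean network, at cost $\sum_zm|\tilde v_z|^2/N_z\le C$. This establishes (C.1) and proves Proposition 5.5. ∎
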